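\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Exact Criteria and Near-optimal Design for Non-fragile Finite-time Stabilization of Discrete Mean-field Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies non-fragile finite-time stabilization of linear discrete mean-field stochastic systems by constant feedback gains. The gain errors are deterministic, time-varying and norm-bounded, and they occur according to a Bernoulli sequence. Lifted state transition matrices give a sequence of polynomial inequalities in the gains that is necessary and sufficient for stabilization under all admissible errors. This corrects and strengthens a criterion of Zhang, Deng and Shi, which treats one error sequence at a time with matrices of size exponential in the horizon $T$. For state dimension $n$ and rational data of length $L$, gains within a factor $1+\delta$ of the globally optimal bound are computed in $(2nT/\delta)^{O(n^2)}L^{O(1)}$ bit operations, which is polynomial for fixed $n$. Under the exponential time hypothesis, the order $n^2$ of the exponent cannot be lowered. Deciding stabilizability without any tolerance is coNP-hard already for $n=12$ and a scalar error. Three examples illustrate the criterion.
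\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} each member of a large population reacts to the average behavior of the others, its state equation contains the expectation of the state. Such mean-field models have been studied extensively in discrete time. Elliott et al. \cite{ELN} solved the linear-quadratic problem by separating the mean from the deviation, and Zhang and Qi \cite{ZQ} treated optimal control together with mean square stabilization.

Asymptotic stability gives no bound on the transient. Finite-time stability supplies one: the state must stay within a given bound over a given horizon. The same name is also used for convergence in finite time, which is not considered here. For deterministic systems, \cite{Amato} characterized finite-time stability through the state transition matrix (STM). The STM method was carried over to systems with multiplicative noise in \cite{ZDZ}, and was applied to uniform stabilization of time-varying systems in \cite{ZXZ}.

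An implemented gain differs from the designed one, and small differences may destroy performance \cite{Keel}. This motivates non-fragile control. Zhang, Deng and Shi \cite{ZDS} formulated the non-fragile finite-time problem for linear discrete mean-field stochastic (LDMFS) systems. Their main result, Theorem 3.1, expresses stabilization by inequalities on STMs. (All statements about \cite{ZDS} refer to its arXiv version.) Three difficulties remain. First, these STMs have $2n4^T$ rows. Second, they contain the unknown error sequence, so a continuum of inequalities must be checked, and the accompanying LMI design is offered only as a sufficient condition. Third, the stated equivalences fail: Section V shows that the STM inequalities are not necessary, and that the Lyapunov conditions proposed to simplify them are not sufficient.

Related questions have been studied for other models. Integral quadratic constraints give sufficient finite-horizon robustness tests \cite{Seiler}. Wu and He \cite{WH} maximize a convex function over products of given matrices. They prove NP-hardness when the dimension is part of the input, and their algorithm is polynomial under a condition on the number of reachable vertices. Design of static gains is NP-hard under entrywise bounds \cite{BT} and for output feedback \cite{Lofberg,ACNT}. To our knowledge, no earlier method treats the problem of \cite{ZDS} to arbitrary accuracy in time polynomial in the horizon, even for fixed dimension.

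Our approach replaces a maximum by a high moment and computes that moment by a linear recursion on homogeneous polynomials. This idea comes from the theory of the joint spectral radius \cite{Protasov,BN,PJ}; see also \cite{Barvinok}. Here it gives an error bound that is uniform over all gains, so that it can be used for design. The contributions are as follows.

\begin{itemize}
\item We give necessary and sufficient conditions that cover all admissible error sequences. They form a sequence of polynomial inequalities in the gains alone. Each inequality determines the worst-case bound up to an explicit factor, and this factor tends to one (Theorem \ref{th:main}).
\item For rational data and fixed $n$, gains within a factor $1+\delta$ of the global optimum are computed in time polynomial in $T$, $1/\delta$ and the length of the data. No bound on the gains and no rank or stability assumption is needed (Theorem \ref{th:alg}).
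\item The exponent $O(n^2)$ of this algorithm has optimal order under the exponential time hypothesis (Theorem \ref{th:eth}). Unless P${}={}$NP, the tolerance $\delta$ cannot be removed even for $n=12$ (Theorem \ref{th:conp}).
\end{itemize}

Section II states the problem and the quoted results. Section III builds the lifted STMs and gives the criterion. Section IV constructs the controller and presents the lower bounds. Examples appear in Section V and conclusions in Section VI. Most proofs are collected in the Appendix.

Notation: $\R^{n\times m}$ is the space of real $n\times m$ matrices, $\mathcal S^n$ is the space of symmetric $n\times n$ matrices, and $C'$ is the transpose of $C$. The Euclidean and spectral norms are written $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$. The $i$th unit vector is $e_i$, $\mathcal N_T=\{0,\dots,T\}$, and $\E$ denotes expectation.

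\section{Preliminaries}

Let $T\ge1$. As in \cite{ZDS}, consider the LDMFS system
\begin{equation}\label{sys}
x_{k+1}=A_1x_k+A_2\E x_k+Bu_k+(C_1x_k+C_2\E x_k+Du_k)w_k,\qquad k\in\mathcal N_{T-1},
\end{equation}
with deterministic $x_0=\xi\in\R^n$ and the input
\begin{equation}\label{ctrl}
u_k=(K_1+\alpha_kMF_kN_1)x_k+(K_2+\alpha_kMF_kN_2)\E x_k\in\R^m.
\end{equation}
The scalar variables $w_k$ and $\alpha_k$ are mutually independent, $\E w_k=0$ and $\E w_k^2=1$. Each $\alpha_k$ equals $1$ with probability $\pi_1=\bar\alpha$ and $0$ with probability $\pi_0=1-\bar\alpha$. The matrices $F_k\in\R^{p\times q}$ are deterministic and unknown. They are called admissible if $\|F_k\|\le1$. The design variable is $K=(K_1,K_2)$, and we write $\bar K=K_1+K_2$ and $\bar N=N_1+N_2$.

\begin{definition}
Let $0<\epsilon_1\le\epsilon_2$ and $R_k>0$, $k\in\mathcal N_T$. The gains $K$ are \emph{stabilizing} with respect to $(\epsilon_1,\epsilon_2,T,\{R_k\})$ if, for every admissible sequence $\{F_k\}$,
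\[
\xi'R_0\xi\le\epsilon_1\ \Rightarrow\ \E(x_k'R_kx_k)\le\epsilon_2,\qquad\forall k\in\mathcal N_T.
\]
System (\ref{sys}) is \emph{finite-time stabilizable} if such gains exist.
\end{definition}

Put $\gamma=\epsilon_2/\epsilon_1$ and
\[
\Gamma_k(K)=\max_{\xi'R_0\xi\le1,\ \|F_j\|\le1}\E(x_k'R_kx_k),\qquad
\Gamma(K)=\max_{k\in\mathcal N_T}\Gamma_k(K),\qquad \gamma^*=\inf_K\Gamma(K).
\]
By homogeneity, $K$ is stabilizing if and only if (iff) $\Gamma(K)\le\gamma$. Note that $\Gamma\ge\Gamma_0=1$.

\begin{definition}
Let all data, and a tolerance $\delta\in(0,1]$, be rational with total binary length $L$. The \emph{gap problem} is to distinguish the case that $\Gamma(K)\le\gamma$ for some $K$ from the case that $\Gamma(K)>(1+\delta)\gamma$ for all $K$.
\end{definition}

The weights $R_k$ are listed in the input, so $T\le L$. The exponential time hypothesis (ETH) states that 3-SAT in $N$ variables cannot be solved in time $2^{o(N)}$. We quote two groups of results.

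\begin{lemma}\label{lem:rag}
Let $f_1,\dots,f_s$ be polynomials in $\nu$ variables, of degree at most $\Delta\ge2$, with integer coefficients of at most $b$ bits.
\begin{itemize}
\item[(i)] \cite{Renegar} Solvability of $f_1\le0,\dots,f_s\le0$ over the reals can be decided in $b^{O(1)}(s\Delta)^{O(\nu)}$ bit operations.
\item[(ii)] \cite{BR} If $f_1\le0$ is solvable, it has a solution of norm at most $2^{b\Delta^{O(\nu)}}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:np}
Subset Sum and Clique are NP-hard \cite{GJ}. Under ETH, there is no computable $f$ such that the existence of a $\kappa$-clique in a graph with $N$ vertices can be decided in time $f(\kappa)N^{o(\kappa)}$ \cite{CHKX}.
\end{lemma}

\section{Lifted State Transition Matrix and Finite-time Stabilization}

We first treat one error sequence, using the decomposition into $\bar x_k=\E x_k$ and $\hat x_k=x_k-\E x_k$ as in \cite{ELN,ZDS}. For $a\in[0,1]$ and a matrix $F$, set $H=BMF\bar N$ and
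\begin{align*}
\hat A_a&=A_1+B(K_1+aMFN_1),&\bar A_a&=A_1+A_2+B(\bar K+aMF\bar N),\\
\hat C_a&=C_1+D(K_1+aMFN_1),&\bar C_a&=C_1+C_2+D(\bar K+aMF\bar N).
\end{align*}
Define a linear map $\mathcal L_F(P,Q)=(P^+,Q^+)$ on $\mathcal S^n\times\mathcal S^n$ by
\begin{equation}\label{L}
P^+=\bar A_{\bar\alpha}'P\bar A_{\bar\alpha}+\pi_0\pi_1H'QH+\sum_{a=0}^1\pi_a\bar C_a'Q\bar C_a,\qquad
Q^+=\sum_{a=0}^1\pi_a(\hat A_a'Q\hat A_a+\hat C_a'Q\hat C_a).
\end{equation}
For $\mathbf F=(F_0,\dots,F_{k-1})$, let $P_k(K,\mathbf F)$ be the first component of $\mathcal L_{F_0}\cdots\mathcal L_{F_{k-1}}(R_k,R_k)$.

\begin{lemma}\label{lem:mom}
We have $\E(x_k'R_kx_k)=\xi'P_k(K,\mathbf F)\xi$. Moreover, the random vector $x_k$ is affine in each $F_j$ when the other errors are fixed.
\end{lemma}
\textbf{Proof.} See the Appendix.

Next we replace the admissible set by a finite one. The closed loop depends on $F$ only through $\tilde MF\tilde N$, where
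\[
\tilde M=\begin{bmatrix}B\\D\end{bmatrix}M,\qquad \tilde N=[N_1\ N_2].
\]
Let $d$ be a positive integer. If $\tilde M=0$ or $\tilde N=0$, put $\G_d=\{0\}$. Otherwise, let the columns of $E_1$ and $E_2$ be orthogonal bases of the ranges of $\tilde M'$ and $\tilde N$, respectively, with all lengths in $[1/2,1]$. Each basis has at most $2n$ elements. Put
\[
\G_d=\{E_1ZE_2':\ 2n(d+1)Z\text{ is an integer matrix},\ \|E_1ZE_2'\|\le1\}.
\]

\begin{lemma}\label{lem:grid}
We have $|\G_d|\le(33nd)^{4n^2}$ and, for all $K$ and $k$,
\[
\Gamma_k(K)\le(1+1/d)^{2k}\max_{\mathbf F\in\G_d^k}\lambda_{\max}\big(R_0^{-1}P_k(K,\mathbf F)\big).
\]
\end{lemma}
\textbf{Proof.} See the Appendix.

There are still exponentially many sequences in $\G_d^k$, but a single linear recursion averages over all of them. Let $\mathcal H_d$ be the space of homogeneous polynomials of degree $d$ on $\mathcal S^n\times\mathcal S^n$. Its dimension is $\binom{n^2+n+d-1}{d}$. Define a linear map on $\mathcal H_d$ by
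\[
\mathcal A_d(K)W=\frac1{|\G_d|}\sum_{F\in\G_d}W\circ\mathcal L_F .
\]
We call $\mathcal A_d(K)^k$ the \emph{lifted STM} of degree $d$. It is the transition matrix of the Lyapunov-type equation
\begin{equation}\label{lyap}
W_{d,k+1}=\mathcal A_d(K)W_{d,k},\qquad W_{d,0}(P,Q)=\frac1n\tr\big[(R_0^{-1}P)^d\big].
\end{equation}
Finally, set
\[
\Psi_d(K)=\frac1{T+1}\sum_{k=0}^TW_{d,k}(R_k,R_k),\qquad c_d=n(T+1)(8|\G_d|)^T .
\]
Then $\Psi_d$ is a polynomial of degree at most $2dT$ in the entries of $K$, and it contains no uncertain parameter.

\begin{theorem}\label{th:main}
For all gains $K$ and all $d\ge1$,
\begin{equation}\label{sandwich}
\Psi_d(K)\le\Gamma(K)^d\le c_d\Psi_d(K),\qquad 2c_d\le(33nd)^{5n^2T}.
\end{equation}
For given $K$, the following conditions are equivalent:
\begin{itemize}
\item[(a)] $K$ is stabilizing with respect to $(\epsilon_1,\epsilon_2,T,\{R_k\})$.
\item[(b)] The solutions of (\ref{lyap}) satisfy $W_{d,k}(R_k,R_k)\le\gamma^d$ for all $k\in\mathcal N_T$ and $d\ge1$.
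\item[(c)] $\Psi_d(K)\le\gamma^d$ for all $d\ge1$.
\end{itemize}
Furthermore, $\gamma^*=\lim_{d\to\infty}(\inf_K\Psi_d(K))^{1/d}$. We have $\gamma^*<\gamma$ iff the single inequality
\begin{equation}\label{design}
c_d\Psi_d(K)<\gamma^d
\end{equation}
is solvable for some $d$, and every solution of (\ref{design}) is stabilizing.
\end{theorem}
\textbf{Proof.} See the Appendix.

\begin{remark}\label{rem:degree}
The factor $c_d$ does not grow with the size of the gains or of the system matrices. By (\ref{sandwich}), $2c_d\le(1+\delta)^d$ holds for some
\[
d=O\big(n^2T\delta^{-1}\log(2nT/\delta)\big).
\]
One lifted STM of order $(2nT/\delta)^{O(n^2)}$ therefore determines $\Gamma(K)$ within a factor $1+\delta$, for all $K$ at once and with all error sequences included. In \cite[Theorem 3.1]{ZDS}, a matrix with $2n4^T$ rows is used for each sequence.
\end{remark}

\section{Construction of the Controller Based on Lifted STMs}

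Since (\ref{sandwich}) is uniform in $K$, the design reduces to one polynomial inequality whose number of unknowns does not depend on $T$.

\begin{theorem}\label{th:alg}
For rational data and $\delta\in(0,1]$, each of the following tasks can be carried out deterministically in $(2nT/\delta)^{O(n^2)}L^{O(1)}$ bit operations, where the implied constants are absolute.
\begin{itemize}
\item[(i)] Either establish that (\ref{sys}) is not finite-time stabilizable, or find rational gains with $\Gamma(K)\le(1+\delta)\gamma$. In particular, this solves the gap problem.
\item[(ii)] Find rational gains with $\Gamma(K)\le(1+\delta)\gamma^*$.
\end{itemize}
\end{theorem}

\textbf{Proof.} The gains enter only through $[B'\ D']'K_i$. Choose a basis among the columns of $[B'\ D']'$ and set the other rows of $K_1,K_2$ to zero. No closed loop is lost, and $\nu\le4n^2$ unknowns remain. Take the least $d$ with $(33nd)^{5n^2T}\le(1+\delta)^d$. It has the size given in Remark \ref{rem:degree}.

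Rational $E_1,E_2$ are obtained by Gram--Schmidt orthogonalization without normalization, followed by scaling with powers of two. We then list $\G_d$ and compute (\ref{lyap}) symbolically. As a polynomial in $(P,Q,K)$, $W_{d,k}$ has $O(n^2)$ variables and degree at most $d+2dT$, so it has $(2dT)^{O(n^2)}$ coefficients. Each step multiplies their common denominator, and a bound on the sum of their absolute values, by a number with $(dL)^{O(1)}$ bits. Hence $\Psi_d$ is computed within the stated time. After clearing denominators, $\Psi_d-\gamma^d$ has degree at most $\Delta=2dT$ and coefficients of $b=(dL)^{O(1)}$ bits.

Use Lemma \ref{lem:rag}(i) to decide whether $\Psi_d(K)\le\gamma^d$ is solvable. If it is not, Theorem \ref{th:main} shows that no gains are stabilizing. If it is, Lemma \ref{lem:rag}(ii) gives a cube centered at zero that contains a solution. The side of this cube, and the norm of $\nabla\Psi_d$ on it, are at most $2^\beta$ with $\beta=b\Delta^{O(\nu)}$. Halve the cube in each coordinate in turn, using Lemma \ref{lem:rag}(i) to keep a half that contains a solution. After $O(\nu(\beta+\nu))$ steps the diameter is at most $2^{-\beta}$. The center $K$ is rational and satisfies $\Psi_d(K)\le\gamma^d+1\le2\gamma^d$. By (\ref{sandwich}),
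\[
\Gamma(K)^d\le2c_d\gamma^d\le(1+\delta)^d\gamma^d.
\]
The search costs $b^{O(1)}(2n\Delta)^{O(n^2)}$ bit operations. This proves (i).

For (ii), note that $1\le\gamma^*\le\Gamma(0)\le2^{L^{O(1)}}$. Apply (i) with tolerance $\delta/3$ at the levels $\gamma_j=(1+\delta/3)^j$, $j=0,1,\dots$, until gains are returned. This happens for some $j\le L^{O(1)}/\delta$. Then $j=0$ or $\gamma^*\ge\gamma_{j-1}$, so $\Gamma(K)\le(1+\delta/3)^2\gamma^*\le(1+\delta)\gamma^*$. $\square$

\begin{remark}\label{rem:known}
If the error sequence is known and rational, no tolerance is needed. By Lemma \ref{lem:mom}, the exact condition is $P_k(K,\mathbf F)\le\gamma R_0$ for all $k$. It says that the sums of principal minors of each order of $\gamma R_0-P_k$ are nonnegative. Lemma \ref{lem:rag}(i) decides these $nT$ inequalities in $(2nT)^{O(n^2)}L^{O(1)}$ bit operations.
\end{remark}

Theorem \ref{th:alg} has an exponent that grows with $n$, and it needs a tolerance. The next two theorems show that, under standard hypotheses, both features belong to the problem itself.

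\begin{theorem}\label{th:eth}
The gap problem is NP-hard even if $M=0$, $D=0$, and $1/\delta$ and all numerators and denominators of the data are bounded by a polynomial in $T$. Under ETH, it cannot be solved in time $f(n)(L/\delta)^{o(n^2)}$ for any computable $f$.
\end{theorem}
\textbf{Proof.} See the Appendix.

\begin{theorem}\label{th:conp}
Let $n=12$, $m=p=q=1$ and $\bar\alpha=1$. It is coNP-hard to decide whether (\ref{sys}) is finite-time stabilizable, and also to decide whether $K=0$ is stabilizing. Unless P${}={}$NP, the gap problem for these systems cannot be solved in time polynomial in $L$ and $\log(1/\delta)$.
\end{theorem}
\textbf{Proof.} See the Appendix.

\begin{remark}
The proof of Theorem \ref{th:eth} encodes vertices by points in convex position, an idea used by Knauer et al. \cite{KKW} for norm maximization. The additional task is to impose such constraints on an unrestricted state feedback gain, using only $O(\sqrt\kappa)$ states for a clique of size $\kappa$. In Theorem \ref{th:conp} the hardness is caused by the uncertainty, because for a known error sequence the same problem is polynomial by Remark \ref{rem:known}.
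\end{remark}

\section{Verification Examples}

In all three examples $n=1$ and $\epsilon_1=\epsilon_2$. In the first two, $T=1$, $R_0=R_1=1$ and $B=D=0$, so the gains play no role.

\emph{Example 1.} Let $A_1=2$, $A_2=-2$ and $C_1=C_2=0$. Then $x_1=0$, so the system is finite-time stable, and Theorem \ref{th:main}(b) holds. The STM of \cite{ZDS} gives $\phi_{1,0}'\phi_{1,0}=\operatorname{diag}(0,4)\not\le I_2$. Thus condition (b) of \cite[Theorem 3.1]{ZDS} is not necessary. It tests all initial values of $(\bar x_0,\hat x_0)$, although only $\hat x_0=0$ occurs.

\emph{Example 2.} Let $A_1=C_1=0$ and $A_2=C_2=1$. The recursion of \cite[Theorems 4.1 and 4.2]{ZDS} gives $\bar P_0=\bar P_1=I_2$, so those conditions hold. However, $x_1=(1+w_0)\xi$ and $\E x_1^2=2\xi^2$. The conditions are therefore not sufficient. Theorem \ref{th:main}(b) rejects the system, since $W_{d,1}(1,1)=2^d$.

\emph{Example 3.} Let $T=2$, $A_1=A_2=B=C_2=0$, $C_1=D=M=\bar\alpha=1$, $N_1=-1$, $N_2=2$, $R_0=R_2=1$ and $R_1=1/4$. Then
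\[
x_1=(1+\bar K+F_0)\xi w_0,\qquad x_2=(1+K_1-F_1)x_1w_1.
\]
The gains $K=0$ meet the bound for every constant admissible sequence. The sequence $(F_0,F_1)=(1,-1)$ gives $\E x_2^2=16\xi^2$. With $E_1=E_2=1$ we have $\G_1=\{j/4:|j|\le4\}$ and
\[
W_{1,2}(1,1)=\big[(1+\bar K)^2+\tfrac5{12}\big]\big[(1+K_1)^2+\tfrac5{12}\big].
\]
At $K=0$ this equals $289/144>1$, so degree one already rejects these gains. It is minimized by $K_1=-1$, $K_2=0$. These are the only stabilizing gains, because $\Gamma_1(K)=(1+|1+\bar K|)^2/4$ and $\Gamma_2(K)=(1+|1+\bar K|)^2(1+|1+K_1|)^2$.

\section{Conclusion}

Lifted STMs characterize non-fragile finite-time stabilization of LDMFS systems with constant gains and deterministic norm-bounded errors. For fixed state dimension they give near-optimal gains in polynomial time. The order of the exponent is optimal under ETH, and the tolerance is unavoidable unless P${}={}$NP. The algorithm is a complexity result, and we do not claim that it is practical for large $n$. We leave open whether the lower bound on the exponent persists for constant $\delta$.

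\section{Appendix}

\textbf{The proof of Lemma \ref{lem:mom}:}

The pair $(\alpha_k,w_k)$ is independent of $x_k$. Hence $\bar x_{k+1}=\bar A_{\bar\alpha}\bar x_k$ and
\[
\hat x_{k+1}=\hat A_{\alpha_k}\hat x_k+(\alpha_k-\bar\alpha)H\bar x_k+(\hat C_{\alpha_k}\hat x_k+\bar C_{\alpha_k}\bar x_k)w_k,
\]
with all matrices evaluated at $F_k$. In $\E(\hat x_{k+1}'Q\hat x_{k+1})$, every cross term vanishes because $\E w_k=0$ or $\E\hat x_k=0$. Since $\E(\alpha_k-\bar\alpha)^2=\pi_0\pi_1$, we obtain
\[
\bar x_{k+1}'P\bar x_{k+1}+\E(\hat x_{k+1}'Q\hat x_{k+1})=\bar x_k'P^+\bar x_k+\E(\hat x_k'Q^+\hat x_k).
\]
Iterate backward from $(P,Q)=(R_k,R_k)$, and use $\bar x_0=\xi$ and $\hat x_0=0$. This gives the first claim.

For the second, $x_j$ does not depend on $F_j$, and $x_{j+1}$ is affine in $F_j$. For $k>j$, the map $x_{j+1}\mapsto x_k$ is linear on random vectors and does not involve $F_j$. $\square$

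\medskip
\textbf{The proof of Lemma \ref{lem:grid}:}

The case $\G_d=\{0\}$ is trivial. Otherwise $\|Z\|/4\le\|E_1ZE_2'\|\le\|Z\|$. In the definition of $\G_d$, each of the at most $4n^2$ entries of $Z$ thus lies in $[-4,4]$. It takes at most $16n(d+1)+1\le33nd$ values.

Let $F$ be admissible. Multiplying $F$ on the two sides by the orthogonal projections onto the ranges of $E_1$ and $E_2$ keeps it admissible and leaves $\tilde MF\tilde N$ unchanged. So we may assume $F=E_1ZE_2'$. Put $t=1+1/d$. Each vertex $Z_*$ of a grid cell containing $Z/t$ satisfies $\|Z_*-Z/t\|_{\rm F}\le1/(d+1)=1-1/t$, so $\|E_1Z_*E_2'\|\le1$. Hence $F/t$, and likewise $-F/t$, lies in the convex hull of $\G_d$.

If $f$ is an affine map into a normed space, then
\[
f(F)=\tfrac{t+1}2f(F/t)-\tfrac{t-1}2f(-F/t),
\]
and therefore $\|f(F)\|\le t\max_{G\in\G_d}\|f(G)\|$. Fix $\xi$ and apply this to $x_k$, with the norm $(\E x_k'R_kx_k)^{1/2}$, successively in $F_0,\dots,F_{k-1}$. Lemma \ref{lem:mom} permits this. Squaring and maximizing over $\xi$ gives the result. $\square$

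\medskip
\textbf{The proof of Theorem \ref{th:main}:}

By induction, $W_{d,k}$ is the average of $W_{d,0}\circ\mathcal L_{F_0}\cdots\mathcal L_{F_{k-1}}$ over $\G_d^k$. Hence
\[
W_{d,k}(R_k,R_k)=\frac1{n|\G_d|^k}\sum_{\mathbf F\in\G_d^k}\sum_{i=1}^n\lambda_i\big(R_0^{-1}P_k(K,\mathbf F)\big)^d .
\]
By Lemma \ref{lem:mom}, all these eigenvalues lie in $[0,\Gamma_k(K)]$. By Lemma \ref{lem:grid}, one of them is at least $(1+1/d)^{-2k}\Gamma_k(K)$. Since $(1+1/d)^{2d}<e^2<8$,
\begin{equation}\label{stepk}
0\le W_{d,k}(R_k,R_k)\le\Gamma_k(K)^d\le n(8|\G_d|)^kW_{d,k}(R_k,R_k).
\end{equation}
Averaging over $k$ gives $\Psi_d\le\Gamma^d$. Choosing $k$ with $\Gamma_k=\Gamma$ gives $\Gamma^d\le c_d\Psi_d$. Also $2n(T+1)8^T\le(32n)^T$, which together with Lemma \ref{lem:grid} bounds $2c_d$. This proves (\ref{sandwich}), and it shows that $c_d^{1/d}\to1$.

Now (a)$\Rightarrow$(b) follows from (\ref{stepk}), and (b)$\Rightarrow$(c) follows by averaging. Condition (c) gives $\Gamma(K)\le c_d^{1/d}\gamma$ for every $d$, which implies (a).

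Taking infima over $K$ in (\ref{sandwich}) yields the formula for $\gamma^*$. A solution of (\ref{design}) has $\Gamma(K)<\gamma$. Conversely, if $\Gamma(K)<\gamma$, then $c_d\Psi_d(K)\le c_d\Gamma(K)^d<\gamma^d$ for all large $d$. $\square$

\medskip
\textbf{The proof of Theorem \ref{th:eth}:}

Take a graph on $\{1,\dots,N\}$ and $2\le\kappa\le N$. Let $r$ be the least power of two with $r(r-1)\ge4\kappa$, and write $h=2r=2^{\tau-1}$. In this proof, $O(\eta^i)$ denotes a quantity of norm at most $N^c\eta^i$, where $c$ is an absolute constant. We take $\eta=N^{-c'}$, with a fixed integer $c'$ that is large compared with these constants.

\emph{Step 1: a matrix problem.} Partition $V\in\R^{h\times h}$ into $r\times r$ blocks $V_{ab}$, and put $S=V_{11}$. Fix $2\kappa$ positions above the diagonal of $S$, and call their entries $s_1,\dots,s_\kappa,t_1,\dots,t_\kappa$. Consider the following linear conditions.
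\begin{itemize}
\item[(L1)] $V_{12}=-I$. For each $i$, the entry of $S$ in the position symmetric to $s_i$ equals $s_i$. All entries of $S$ not yet mentioned are zero.
\item[(L2)] $1\le s_i\le N$, and $t_i\ge(2v+1)s_i-v(v+1)$ for $v=0,\dots,N$.
\item[(L3)] $\tr V_{21}\ge r+2\sum_it_i$.
\item[(L4)] $t_i-2us_i+u^2+t_j-2vs_j+v^2\ge1$ for $i<j$ and all ordered pairs $(u,v)$ of equal or nonadjacent vertices.
\end{itemize}
Write them as $\langle G_j,V\rangle\le b_j$, $j=1,\dots,J$, with nonzero integer matrices $G_j$. The numbers $J$, $\|G_j\|_{\rm F}$ and $|b_j|$ are polynomially bounded in $N$, and $J\ge N$. Condition (L1) gives $\tr S=0$ and $\tr S^2=2\sum_is_i^2$.

If $v_1,\dots,v_\kappa$ form a clique, choose $s_i=v_i$, $t_i=v_i^2$ and
\begin{equation}\label{V}
V=\begin{bmatrix}S&-I\\I+S+S^2&-I-S\end{bmatrix}.
\end{equation}
Then (L1)--(L4) hold, $I+V+V^2=0$, and $\|V\|_{\rm F}\le\Lambda:=10(h+N^6)$.

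Conversely, suppose that
\begin{equation}\label{approxV}
V=O(1),\qquad I+V+V^2=O(\eta),\qquad \langle G_j,V\rangle\le b_j+O(\eta)\quad(1\le j\le J).
\end{equation}
The upper left block of the second relation, with (L1), gives $V_{21}=I+S+S^2+O(\eta)$. Then (L3) gives $\sum_i(t_i-s_i^2)\le O(\eta)$. By (L2) with $v=\lfloor s_i\rfloor$,
\[
t_i-s_i^2\ge(s_i-v)(v+1-s_i)-O(\eta)\ge\tfrac12\operatorname{dist}(s_i,\mathbb Z)-O(\eta).
\]
Hence $s_i=v_i+O(\eta)$ and $t_i=v_i^2+O(\eta)$ for some vertices $v_i$. If $v_i,v_j$ were equal or nonadjacent, the left side of (L4) at $(u,v)=(v_i,v_j)$ would be $O(\eta)$. This is impossible, so the $v_i$ form a $\kappa$-clique.

\emph{Step 2: the system.} Let $n=3h-1$ and $m=h$. Coordinates $1,\dots,2h-1$ form a binary tree. Its leaves, the coordinates $h,\dots,2h-1$, are denoted by $g$. The last $h$ coordinates are denoted by $y$. Set
\[
A_1e_i=e_{2i},\quad C_1e_i=e_{2i+1}\quad(1\le i<h),\qquad A_1e_i=e_i\quad(h\le i<2h),
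\]
and let all other columns of $A_1,C_1$ be zero. Take $B=[0\ I_h]'$, $D=0$, $M=0$, $A_2=-A_1$, $C_2=e_1e_1'-C_1$ and $R_0=I$.

For any gains, $\bar x_{k+1}=B\bar K\bar x_k$, so $e_1'\bar x_k=0$ for $k\ge1$. Consequently $\hat x_k=(e_1'\xi)\tilde x_k$, where
\[
\tilde x_1=e_1w_0,\qquad \tilde x_{k+1}=(A_1+BK_1+C_1w_k)\tilde x_k.
\]
Thus $\Gamma_k(K)\ge\E(\tilde x_k'R_k\tilde x_k)$ for $k\ge1$, with equality when $\bar K=0$.

At time $k\le\tau$, the tree coordinates $2^{k-1},\dots,2^k-1$ of $\tilde x_k$ hold the products $w_0\prod_{j\in\mathcal I}w_j$, $\mathcal I\subseteq\{1,\dots,k-1\}$. The other tree coordinates are zero. These products are orthonormal. From time $\tau$ on, the leaves hold a fixed random vector $g$ with $\E gg'=I_h$, and the inner nodes vanish. Each entry of the $y$ block of $\tilde x_\tau$ is a linear combination of the entries of $g$. Therefore
\begin{equation}\label{Y}
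\tilde x_k=(0,g,Y_kg),\qquad Y_{k+1}=U+VY_k\qquad(k\ge\tau),
\end{equation}
where $Y_k$ is deterministic, and $U,V$ are the blocks of $K_1$ acting on $g,y$.

\emph{Step 3: the weights.} Put $G_0=0$, $b_0=0$ and $T=\tau+3J+2$. Let $R_k=\eta^2I$ for $0<k<\tau$. For $k=\tau+3j+i$ with $0\le j\le J$ and $0\le i\le2$, define
\[
x'R_kx=\rho_k^{-2}\|y-Z_kg\|^2+\eta^2\|x\|^2,
\]
where
\[
(Z_k,\rho_k^2)=\begin{cases}(0,\ \eta^2),&i=0,\\ (I,\ \eta^2),&i=1,\\ \big(I-G_j/\eta,\ \|G_j\|_{\rm F}^2/\eta^2+2b_j/\eta+\Lambda^2\big),&i=2.\end{cases}
\]
For small $\eta$, all $\rho_k^2$ are positive. Set $\gamma=1+5\Lambda^2\eta^2$ and $\delta=\eta^2$. Note that $\E\|Y_kg-Z_kg\|^2=\|Y_k-Z_k\|_{\rm F}^2$.

Suppose that a clique exists. Take $K_1x=g+Vy$ with $V$ from (\ref{V}), and $K_2=-K_1$. Then $Y_k$ runs periodically through $0,I,I+V$. Expanding $\|V+G_j/\eta\|_{\rm F}^2$ shows that $\|Y_k-Z_k\|_{\rm F}\le\rho_k$ for all $k\ge\tau$. Also $\E\|\tilde x_k\|^2\le5\Lambda^2$ for all $k$. Hence $\Gamma(K)\le\gamma$.

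Conversely, suppose that $\Gamma(K)\le(1+\delta)\gamma$. Then $\|Y_k-Z_k\|_{\rm F}^2\le(1+O(\eta^2))\rho_k^2$ for $k\ge\tau$. Expanding the squares gives
\[
Y_{\tau+3j}=O(\eta),\qquad Y_{\tau+3j+1}=I+O(\eta),\qquad\langle G_j,Y_{\tau+3j+2}-I\rangle\le b_j+O(\eta),
\]
and, from $j=0$, $Y_{\tau+2}=O(1)$. By (\ref{Y}), $Y_{\tau+2}-Y_{\tau+1}=V(Y_{\tau+1}-Y_\tau)$, and the last factor is $I+O(\eta)$. Thus $V=O(1)$ and $U=Y_{\tau+1}-VY_\tau=I+O(\eta)$. It follows that
\[
Y_{\tau+3j+2}=I+V+O(\eta),\qquad Y_{\tau+3}=I+V+V^2+O(\eta).
\]
So (\ref{approxV}) holds, and a clique exists.

Finally, $n^2=O(\kappa)$ and $N\le T$. The numbers $L$ and $1/\delta$, and all numerators and denominators, are polynomially bounded in $N$. Both claims now follow from Lemma \ref{lem:np}. $\square$

\medskip
\textbf{The proof of Theorem \ref{th:conp}:}

Take a Subset Sum instance with positive integers $c_0,\dots,c_{N-1}$ and a target $c$, where $1\le c\le\sum_ic_i$. We construct a system for which $K=0$ is stabilizing if the instance has no solution, and $\Gamma(K)>(1+\delta)\gamma$ for all $K$ if it has one.

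In this proof, the constants in $O(\cdot)$ are independent of $\eta$ and at most $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the length of the instance. We choose $\eta=2^{-\mathrm{poly}}$, with a larger polynomial, so that $\eta$ is small compared with the reciprocals of these constants.

\emph{Step 1: weights generated by a recurrence of order four.} Put
\[
\Theta=2\sum_ic_i,\qquad\lambda=4N\Theta,\qquad\theta=\Theta^{-1}\sum_{i<N}c_i\lambda^{-i}\in[1/\Theta,1/2].
\]
Let $J$ be the least integer with $2^J>\lambda^N$. For $0\le j<J$, set $a_{2j}=\theta\lambda^j$ and $a_{2j+1}=-2^j$. Then $a_i=f'G^iv$, where
\[
G=\operatorname{diag}\left(\begin{bmatrix}0&\lambda\\1&0\end{bmatrix},\begin{bmatrix}0&2\\1&0\end{bmatrix}\right),\qquad v=(1,0,1,0)',\qquad f=(\theta,0,0,-1)'.
\]
For $j\ge N$, the number $a_{2j}$ is an integer. For $j<N$, it is the sum of a nonnegative integer, $c_j/\Theta$, and a number in $[0,1/\lambda]$. Hence, for $b\in\{0,1\}^{2J}$,
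\[
\sum_ib_ia_i-\frac c\Theta\equiv\frac1\Theta\Big(\sum_{j<N}b_{2j}c_j-c\Big)+\varepsilon\pmod1,\qquad0\le\varepsilon\le\frac1{4\Theta}.
\]
The term in parentheses has absolute value at most $\Theta/2$. If the instance has no solution, the left side therefore has absolute value at least $3/(4\Theta)$ for every $b$. If it has a solution, use it for $b_{2j}$, $j<N$, and set the other $b_{2j}$ to zero. The integer part is then at most $\lambda^N$, and the digits $b_{2j+1}$ can cancel it. This leaves an absolute value of at most $1/(4\Theta)$.

Put $t=2c/\Theta-\sum_ia_i$ and $\mu=\min_{s\in\{\pm1\}^{2J}}(\sum_ia_is_i-t)^2$. The substitution $s_i=2b_i-1$ shows that
\begin{equation}\label{mu}
\mu\le\frac1{4\Theta^2}\ \text{ if there is a solution},\qquad\mu\ge\frac9{4\Theta^2}\ \text{ otherwise}.
\end{equation}

\emph{Step 2: the system.} Write $x=(\sigma,\iota,g,y,z,x^{(12)})\in\R^{12}$, with $g,z\in\R^4$, and put $x^\circ=(0,1,v,-t,0,0)$. Define
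\begin{gather*}
A_1x+Bu=\sigma x^\circ+\big(0,\ \iota,\ Gg,\ y+u,\ G^{-1}(z+vu),\ u\big),\qquad C_2=x^\circ e_1'+\eta^4I,\\
N_1x=f'g+\eta y,\qquad\bar Nx=-f'g,\qquad A_2=C_1=0,\qquad D=0,\qquad M=\bar\alpha=1.
\end{gather*}
Let $T=2J+1$, $E=\operatorname{diag}(1,\eta^4I_{11})$ and $\ell'x=\iota-\eta^2f'G^{2J}z$. Take
\[
R_0=E^{-2},\qquad R_T=\ell\ell'+\eta^4I,\qquad R_k=\eta^4I\quad(2<k<T).
\]
The weights $R_1,R_2$ are chosen in Step 4. With $\Omega=t^2+\sum_ia_i^2$, set
\[
\gamma=2+\eta^3(\Omega-\Theta^{-2}),\qquad\delta=\eta^{72}.
\]

\emph{Step 3: the terminal value.} We claim that
\begin{equation}\label{term}
K=O(\eta^4)\quad\Rightarrow\quad\Gamma_T(K)=2+\eta^3(\Omega-\mu)+O(\eta^4).
\end{equation}
The system matrices, $R_T$ and $E$ are all $O(1)$, and $T$ is polynomially bounded. By (\ref{L}), changing any of them or $K$ by $O(\eta^4)$ changes $\max_{\mathbf F}\lambda_{\max}(EP_TE)$ by $O(\eta^4)$. So we may compute with $K=0$, $C_2=x^\circ e_1'$, $R_T=\ell\ell'$ and $\xi=e_1$. By Lemma \ref{lem:mom}, the cost is convex in each $F_k$, so it suffices to consider signs $s_i=F_{i+1}$.

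Now $u_0=0$ and $x_1=(1+w_0)x^\circ$. Afterward $\sigma=0$, so no further noise enters, and $x_k=\bar x_k+\tilde x_kw_0$ with deterministic $\tilde x_k$. Both $\bar x_{i+1}$ and $\tilde x_{i+1}$ have $\iota=1$ and $g=G^iv$. Put $\zeta_i=-t+\sum_{j<i}a_js_j$. By induction, the $y$ coordinate of $\tilde x_{i+1}$ is $\zeta_i+O(\eta)$, and
\[
u_{i+1}=-a_is_i+s_i\big(a_i+\eta\zeta_i+O(\eta^2)\big)w_0.
\]
The recursion for $z$ gives $f'G^{2J}z_T=\sum_ia_iu_{i+1}$. With $\Sigma=\sum_ia_i^2s_i$, we get
\begin{align*}
\E(\ell'x_T)^2&=(1+\eta^2\Sigma)^2+\Big(1-\eta^2\Sigma-\eta^3\sum_ia_is_i\zeta_i+O(\eta^4)\Big)^2\\
&=2-2\eta^3\sum_ia_is_i\zeta_i+O(\eta^4).
\end{align*}
Summing $\zeta_{i+1}^2-\zeta_i^2=2a_is_i\zeta_i+a_i^2$ gives $-2\sum_ia_is_i\zeta_i=\Omega-\zeta_{2J}^2$. Maximizing over the signs proves (\ref{term}).

\emph{Step 4: forcing the gains to be small.} For $k=1,2$, let $\beta_k(K)$ be the maximum of $\E(e_{12}'x_k)^2$ over $\xi'R_0\xi\le1$ and admissible errors. We have $u_0=(\bar K+F_0\bar N)\xi$, $\bar x_1=A_1\xi+Bu_0$ and
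\begin{align}
\E(e_{12}'x_1)^2&=u_0^2+\eta^8(e_{12}'\xi)^2,\nonumber\\
\E(e_{12}'x_2)^2&=[(\bar K+F_1\bar N)\bar x_1]^2+[(K_1+F_1N_1)C_2\xi]^2+\eta^8u_0^2.\label{b2}
\end{align}
Since $\bar Ne_{12}=0$ and $\|f\|\ge1$, we have $\beta_1(0)=\|\bar NE\|^2=\eta^8\|f\|^2$. Taking $F_0=\pm1$ gives
\begin{equation}\label{b1}
\beta_1(K)\ge\max_\pm\|(\bar K\pm\bar N)E\|^2\ge\beta_1(0)+\|\bar KE\|^2.
\end{equation}

Next suppose $\bar K=0$. As $\bar NB=0$, (\ref{b2}) gives $\beta_2(K)=\max_\pm\|\Xi\pm e_2\chi\|^2$, where
\[
\Xi=\begin{bmatrix}\bar NA_1\\N_1C_2\\\eta^4\bar N\end{bmatrix}E=\theta\begin{bmatrix}-1\\1\\0\end{bmatrix}e_1'+O(\eta),\qquad\chi=K_1C_2E.
\]
A unit left singular vector $\omega$ for the largest singular value of $\Xi$ thus has $\omega_2^2\ge1/4$. Therefore
\begin{equation}\label{b3}
\beta_2(K)\ge\max_\pm\|\omega'\Xi\pm\omega_2\chi\|^2\ge\beta_2(0)+\|\chi\|^2/4.
\end{equation}
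The middle term of (\ref{b2}) does not depend on $\bar K$ when $K_1$ is fixed. So if $\bar K=O(\eta^{32})$, then (\ref{b3}) still holds up to an error $O(\eta^{32})$.

The positive numbers $\beta_1(0)$ and $\beta_2(0)=\|\Xi\|^2$ are $O(1)$ and can be approximated in polynomial time. Choose rational $r_1,r_2$ with $\gamma-2\eta^{72}\le r_k\beta_k(0)\le\gamma-\eta^{72}$, and put
\[
R_k=r_ke_{12}e_{12}'+\eta^{73}I,\qquad k=1,2.
\]
Then $\Gamma_k(0)\le\gamma$ for all $k<T$.

Suppose that $\Gamma(K)\le(1+\delta)\gamma$. Then $r_k\beta_k(K)\le(1+\delta)\gamma$, so $\beta_k(K)\le\beta_k(0)+O(\eta^{72})$ for $k=1,2$. By (\ref{b1}), $\bar K=O(\eta^{32})$. By (\ref{b3}), $\chi=O(\eta^{16})$. Since $e_1'x^\circ=0$, we have $C_2^{-1}=\eta^{-4}I-\eta^{-8}x^\circ e_1'$. Hence $K_1=\chi E^{-1}C_2^{-1}=O(\eta^4)$, and so $K=O(\eta^4)$.

\emph{Step 5: conclusion.} If the instance has no solution, (\ref{mu}) and (\ref{term}) give $\Gamma_T(0)\le\gamma$, so $K=0$ is stabilizing. If it has a solution, any $K$ with $\Gamma(K)\le(1+\delta)\gamma$ would be $O(\eta^4)$ by Step 4, and then
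\[
\Gamma_T(K)\ge\gamma+\tfrac34\eta^3\Theta^{-2}-O(\eta^4)>(1+\delta)\gamma,
\]
a contradiction. The construction takes polynomial time, and $\log(1/\delta)$ is polynomially bounded. All claims follow from Lemma \ref{lem:np}. $\square$

\begin{thebibliography}{99}
\bibitem{ELN} R. Elliott, X. Li and Y.-H. Ni, ``Discrete time mean-field stochastic linear-quadratic optimal control problems,'' \emph{Automatica}, vol. 49, pp. 3222--3233, 2013.
\bibitem{ZQ} H. Zhang and Q. Qi, ``A complete solution to optimal control and stabilization for mean-field systems: Part I, discrete-time case,'' arXiv:1608.06363.
\bibitem{Amato} F. Amato, M. Ariola and C. Cosentino, ``Finite-time control of discrete-time linear systems: Analysis and design conditions,'' \emph{Automatica}, vol. 46, pp. 919--924, 2010.
\bibitem{ZDZ} T. Zhang, F. Deng and W. Zhang, ``Finite-time stability and stabilization of linear discrete time-varying stochastic systems,'' arXiv:1806.08470.
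\bibitem{ZXZ} T. Zhang, S. Xu and W. Zhang, ``New approach to feedback stabilization of linear discrete time-varying stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 2004--2011, 2025.
\bibitem{Keel} L. H. Keel and S. P. Bhattacharyya, ``Robust, fragile, or optimal?'' \emph{IEEE Trans. Autom. Control}, vol. 42, pp. 1098--1105, 1997.
\bibitem{ZDS} T. Zhang, F. Deng and P. Shi, ``Non-fragile finite-time stabilization for discrete mean-field stochastic systems,'' arXiv:2208.01414; \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 6423--6430, 2023.
\bibitem{Seiler} P. Seiler, R. Moore, C. Meissen, M. Arcak and A. Packard, ``Finite horizon robustness analysis of LTV systems using integral quadratic constraints,'' arXiv:1711.07248.
\bibitem{WH} Z. Wu and Q. He, ``Optimal switching sequence for switched linear systems,'' arXiv:1805.04677.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``NP-hardness of some linear control design problems,'' \emph{SIAM J. Control Optim.}, vol. 35, pp. 2118--2127, 1997.
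\bibitem{Lofberg} J. L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886.
\bibitem{ACNT} A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636.
\bibitem{Protasov} V. Yu. Protasov, ``The generalized joint spectral radius. A geometric approach,'' \emph{Izv. Math.}, vol. 61, pp. 995--1030, 1997.
\bibitem{BN} V. D. Blondel and Yu. Nesterov, ``Computationally efficient approximations of the joint spectral radius,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, pp. 256--272, 2005.
\bibitem{PJ} P. A. Parrilo and A. Jadbabaie, ``Approximation of the joint spectral radius using sum of squares,'' \emph{Linear Algebra Appl.}, vol. 428, pp. 2385--2402, 2008.
\bibitem{Barvinok} A. Barvinok, ``Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits,'' \emph{Found. Comput. Math.}, vol. 2, pp. 393--412, 2002.
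\bibitem{Renegar} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, Part I,'' \emph{J. Symbolic Comput.}, vol. 13, pp. 255--299, 1992.
\bibitem{BR} S. Basu and M.-F. Roy, ``Bounding the radii of balls meeting every connected component of semi-algebraic sets,'' \emph{J. Symbolic Comput.}, vol. 45, pp. 1270--1279, 2010.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{CHKX} J. Chen, X. Huang, I. A. Kanj and G. Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 72, pp. 1346--1367, 2006.
\bibitem{KKW} C. Knauer, S. K\"onig and D. Werner, ``Fixed parameter complexity and approximability of norm maximization,'' arXiv:1307.6414.
\end{thebibliography}

\end{document}
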